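\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{{\bf Remark}}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Weyl law for the number of diffusion controls in one-dimensional
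stochastic fourth order semi-discrete parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Zhao proved that the finite difference approximation, with mesh size
$h$, of a stochastic fourth order parabolic equation on $(0,1)$ can be driven to
a state of size $e^{-C/h}$ at bounded cost. They use a localized drift control
and a diffusion control at every node. We determine how far the diffusion control
can be reduced. Suppose that it takes values in a fixed space of dimension $m$,
and that the drift control acts on an open set whose boundary is a null set and
whose complement has length $L>0$. For large $m$ with $m=O(h^{-1/4})$, we show
that no such space allows a mean square terminal error below
$\exp(-(2+\varepsilon)T(\pi m/L)^4)$ at bounded cost. This holds for one initial
datum and one explicit noise coefficient, which is deterministic, continuous,
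time dependent and arbitrarily small. Conversely, piecewise constant actuators
give the relative error $\exp(-(2-\varepsilon)T(\pi m/L)^4)$ for all bounded
adapted coefficients. Hence the number of diffusion actuators needed in the worst
case for the accuracy $e^{-K/h}$ is $\frac L\pi(\frac K{2Th})^{1/4}$, up to a
factor arbitrarily close to one. In particular, $\phi$-null controllability can
fail when only the drift is controlled.
\end{abstract}

\bigskip
\noindent{\bf Mathematics Subject Classification}. Primary 93B05; Secondary
93B07, 60H15, 93C20

\bigskip
\noindent{\bf Key Words}. Stochastic semi-discrete parabolic equation,
$\phi$-null controllability, finite-dimensional diffusion control, lower bound,
Weyl law.

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$
carrying a real Brownian motion $W(\cdot)$. The filtration
$\{\mathcal F_t\}_{t\ge0}$ is the augmented natural filtration of $W(\cdot)$.
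For a Banach space $X$, the symbols $L^2_{\mathbb F}(0,T;X)$ and
$L^\infty_{\mathbb F}(0,T;X)$ stand for the spaces of progressively measurable
$X$-valued processes that are square integrable and essentially bounded,
respectively.

Put $G=(0,1)$. Throughout, $G_0\subset G$ is a nonempty open set such that
\[
|\partial G_0|=0,\qquad L:=|G\setminus G_0|>0,
\]
for instance a proper subinterval. The continuous model behind this paper is
\begin{equation}\label{eqCont}
\begin{cases}
dy+\partial_x^4y\,dt=(a_1y+\chi_{G_0}u)\,dt+(a_2y+v)\,dW(t)&\text{in }(0,T)\times G,\\
y=\partial_xy=0&\text{on }(0,T)\times\partial G,\\
y(0)=y_0&\text{in }G.
\end{cases}
\end{equation}
It is null controllable for bounded adapted $a_1,a_2$ (see \cite{GCL,LW22}). As in
the work of Tang and Zhang \cite{TZ} on second order equations, the drift control
$u$ is localized, whereas the diffusion control $v$ is unrestricted.

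Let $N\in\mathbb N$, $h=1/(N+1)$, $x_i=ih$ and $\M=\{x_1,\dots,x_N\}$. Functions
on $\M$ are extended by zero to $h\mathbb Z$, which encodes the boundary
conditions. Set
\[
D_hf(x)=\frac{f(x+h/2)-f(x-h/2)}h,\qquad \A f=(D_h^4f)|_{\M},\qquad
\la f,g\ra=h\sum_{x\in\M}f(x)g(x).
\]
We write $L^2_h(\M)$ for the real functions on $\M$ with this inner product,
$\|\cdot\|$ for the norm, and $\|f\|_{G_0}=\|\chi_{G_0}f\|$. The operator $\A$ is
symmetric, and $\la\A f,f\ra=h\sum_{h\mathbb Z}|D_h^2f|^2$. The semi-discrete
version of \eqref{eqCont} is
\begin{equation}\label{eqSys}
\begin{cases}
dy+\A y\,dt=(a_1y+\chi_{G_0}u)\,dt+(a_2y+v)\,dW(t)&\text{in }(0,T)\times\M,\\
y(0)=y_0\in L^2_h(\M).
\end{cases}
\end{equation}
The coefficients satisfy, for some $\cH>0$,
\begin{equation}\label{eqH}
|a_1|_{L^\infty_{\mathbb F}(0,T;L^\infty(\M))}
+|a_2|_{L^\infty_{\mathbb F}(0,T;L^\infty(\M))}\le\cH .
\end{equation}
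The controls belong to $L^2_{\mathbb F}(0,T;L^2_h(\M))$, and their cost is
\[
\cC(u,v)=\E\int_0^T\big(\|u\|_{G_0}^2+\|v\|^2\big)\,dt .
\]
See \cite{LZ} for the well-posedness of \eqref{eqSys} and of its adjoint.

For such schemes one usually studies $\phi$-null controllability: the cost must
stay bounded as $h\to0$, and $\E\|y(T)\|^2\le C\phi(h)\|y_0\|^2$ with
$\phi(h)\to0$. Deterministic results are in \cite{BLR} for second order equations
and in \cite{CLNP} for fourth order equations. Wang and Zhao \cite{WZ} proved
that \eqref{eqSys} has this property with $\phi(h)=e^{-C/h}$. For second order
stochastic schemes in one dimension, L\"u and Wang \cite{LW26b} have since removed
the terminal error. Both papers use a diffusion control with $N$ free components,
which can cancel the noise $a_2y$ completely. Whether \eqref{eqSys} is
$\phi$-null controllable without $v$ is asked in \cite[Remark 1.3]{WZ}.

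The same question has a long history for the continuous stochastic heat equation.
A drift control suffices if the coefficients do not depend on $x$ \cite{Lu11},
and also for certain space dependent noises \cite{LW26a,HP}. In the other
direction, Huang and Liu \cite{HL} found a smooth coefficient $a_2(x)$ and an
initial datum that no drift control steers to zero. Finitely many actuators are
used for stabilization in \cite{AHR,HLP}. We know of no result, continuous or
discrete, that says how many diffusion actuators are required for a given
terminal accuracy. This is the problem solved here for \eqref{eqSys}.

Given a subspace $V\subset L^2_h(\M)$, we call $(u,v)$ a \emph{$V$-control} if
$v\in L^2_{\mathbb F}(0,T;V)$. Thus $v$ is a combination, with adapted weights, of
$\dim V$ fixed profiles. Nothing is assumed about their shape or support. Put
\[
\lambda_m=\Big(\frac{\pi m}L\Big)^4 .
\]
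Our example is the following series of Takagi type. Fix an integer $r\ge0$ and a
real number $\alpha\ne0$. With $q=r+2$,
$\omega(t)=\dist(t,\mathbb Z)-\frac14$ and $\nu(j,n)=2^j(2n+1)$, let
\begin{equation}\label{eqa}
a_*(t,x)=\alpha\sum_{j,n\ge0}\frac{\omega(2^{\nu(j,n)}t)}{\nu(j,n)^q}\cos(n\pi x).
\end{equation}
Each positive integer occurs exactly once as $\nu(j,n)$, and $n<\nu(j,n)$. So
$a_*$ and its first $r$ derivatives in $x$ are continuous and bounded by
$\pi^r|\alpha|$. Note that $a_*$ is deterministic and does not depend on $T$,
$G_0$, $h$ or $V$.

Our main result is a lower bound for the terminal error.

\begin{theorem}\label{thmLower}
Let $a_1=0$, $a_2=a_*$ and $y_0\equiv1$ on $\M$. For all
$T,\Lambda,\varepsilon>0$ there is
$m_0=m_0(G_0,T,\Lambda,\varepsilon,r,\alpha)$ with the following property.
Suppose that $m\ge m_0$ is an integer, $hm^4\le\Lambda$, and
$V\subset L^2_h(\M)$ is any subspace with $\dim V\le m$. Then, for every
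$V$-control with $\cC(u,v)\le e^{m^3}$, the solution of \eqref{eqSys} satisfies
\[
\E\|y(T)\|^2\ge e^{-(2+\varepsilon)T\lambda_m}.
\]
\end{theorem}

The exponent is sharp, including its constant.

\begin{theorem}\label{thmUpper}
For all $T,\cH>0$ and $\varepsilon\in(0,1)$ there are $m_0,c_0,C>0$, depending
only on these numbers and on $G_0$, with the following property. For every integer
$m$ with $m_0\le m\le c_0/h$ there is a space $V_{h,m}$ of dimension at most $m$
such that, for all $a_1,a_2$ satisfying \eqref{eqH} and all $y_0$, some
$V_{h,m}$-control gives
\[
\cC(u,v)\le C\|y_0\|^2,\qquad
\E\|y(T)\|^2\le e^{-(2-\varepsilon)T\lambda_m}\|y_0\|^2 .
\]
The space $V_{h,m}$ is spanned by characteristic functions of blocks of
consecutive nodes, and it depends only on $h,m,\varepsilon$ and $G_0$.
\end{theorem}

Say that a family of subspaces $V_h\subset L^2_h(\M)$ \emph{suffices for $\phi$}
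if the following holds for every $\cH>0$. There are $C,h_0>0$ such that, for
$h\le h_0$, all $a_1,a_2$ satisfying \eqref{eqH} and all $y_0$, some
$V_h$-control gives $\cC(u,v)\le C\|y_0\|^2$ and
$\E\|y(T)\|^2\le C\phi(h)\|y_0\|^2$.

\begin{corollary}\label{corWeyl}
Assume that $\phi(h)\to0$ as $h\to0$ and $\phi(h)\ge e^{-K/h}$ for some $K>0$. Put
\[
m_\phi(h)=\frac L\pi\Big(\frac{|\log\phi(h)|}{2T}\Big)^{1/4}.
\]
\begin{enumerate}
\item[\rm(i)] If $(V_h)$ suffices for $\phi$, then
$\liminf_{h\to0}\dim V_h/m_\phi(h)\ge1$.
\item[\rm(ii)] For every $\varepsilon\in(0,1)$, some family with
$\dim V_h\le(1+\varepsilon)m_\phi(h)$ suffices for $\phi$.
\item[\rm(iii)] Let $a_1=0$, $a_2=a_*$ and $y_0\equiv1$. If $\dim V_h$ is bounded,
then every family of $V_h$-controls of bounded cost has
$\liminf_{h\to0}\E\|y(T)\|^2>0$.
\end{enumerate}
\end{corollary}

\begin{remark}
The accuracy $e^{-C/h}$ of \cite{WZ} can therefore be kept with an order of
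$h^{-1/4}$ diffusion actuators instead of $h^{-1}$, and with no fewer. Part (iii)
with $V_h=\{0\}$ answers the question of \cite[Remark 1.3]{WZ} in the negative for
general coefficients. This special case is a semi-discrete fourth order
counterpart of the counterexample in \cite{HL}.
\end{remark}

\begin{remark}
The number $\lambda_m$ is the Weyl approximation of the $m$-th clamped eigenvalue
of $\partial_x^4$ on $G\setminus\overline{G_0}$. To leading order, then, one
diffusion actuator is needed for each mode of the uncontrolled region that decays
too slowly. The size $\alpha$ of the noise affects only $m_0$.
\end{remark}

\begin{remark}
The lower bound is proved for $m=O(h^{-1/4})$, which covers every accuracy
$e^{-K/h}$. We make no claim about a lower bound for larger $m$, for spaces $V$
that move in time, or for time independent noise coefficients.
\end{remark}

Theorem \ref{thmUpper} will be obtained from an estimate for the adjoint system
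\begin{equation}\label{eqAdj}
\begin{cases}
dz-\A z\,dt=-(a_1z+a_2Z)\,dt+Z\,dW(t)&\text{in }(0,T)\times\M,\\
z(T)=z_T\in L^2(\Omega,\mathcal F_T;L^2_h(\M)),
\end{cases}
\end{equation}
in which at most $m$ averages of $Z$ are observed.

\begin{theorem}\label{thmObs}
In the setting of Theorem \ref{thmUpper}, the constants and the space $V_{h,m}$
can be chosen so that every solution of \eqref{eqAdj} satisfies
\[
\|z(0)\|^2\le C\,\E\int_0^T\big(\|z\|_{G_0}^2+\|\Pi Z\|^2\big)\,dt
+e^{-(2-\varepsilon)T\lambda_m}\E\|z_T\|^2,
\]
where $\Pi$ is the orthogonal projection onto $V_{h,m}$.
\end{theorem}

The difficulty in Theorem \ref{thmLower} is that the actuators may act at every
point, so there is no region in which the equation is free of control. We argue by
counting dimensions. Given a controlled solution, let $e^{\gamma(x)}$ measure the
size of $e^{\lambda t}y$ near $x$, where $\lambda\approx k^4$. We have almost no
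information on the shape of $\gamma$. However, its supporting lines divide most of
$G\setminus G_0$ into intervals $I$ on which $\gamma$ lies above a line and nearly
touches it at both ends. On each $I$ we construct about $k|I|/\pi$ wave packets
adapted to the slope of this line. If $y(T)$ is very small, adaptedness forces the
diffusion term to be almost orthogonal to all the packets. If $kL/\pi>m$, some
combination of them annihilates $V$. That combination sees only $a_*y$, and
\eqref{eqa} is designed so that what it sees is not small.

The count $k|I|/\pi$ is the classical dimension of the signals that are essentially
limited in time and frequency \cite{LP}, and our use of it is in the spirit of
Landau \cite{Lan}. The proof of Theorem \ref{thmObs} combines the observability
estimate of \cite{WZ} with three known devices: weights in time \cite{AN},
resolvent estimates for parabolic control \cite{DM}, and local averages as
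determining parameters \cite{AT}.

Section \ref{sec2} collects the tools. Theorem \ref{thmLower} is proved in
Section \ref{sec3} and Theorem \ref{thmObs} in Section \ref{sec4}. Section
\ref{sec5} contains the proofs of Theorem \ref{thmUpper} and Corollary
\ref{corWeyl}.

\section{Preliminary results}\label{sec2}

The letters $c$ and $C$ denote positive constants that may change between
occurrences and never depend on $h$ or $m$. The pairing $\la\cdot,\cdot\ra$ is
extended \emph{bilinearly} to complex functions, and $\|f\|^2=\la f,\bar f\ra$.
Functions on $\R$ are restricted to $\M$ when they appear in a pairing. If
$\varphi$ is smooth, then
\begin{equation}\label{eqD4}
|D_h^4\varphi(x)|\le\sup_{|x'-x|\le2h}|\varphi^{(4)}(x')| .
\end{equation}
If it is also supported in $G$, then $\A\varphi=D_h^4\varphi$ on $\M$.

The first six lemmas are used for the lower bound.

\begin{lemma}\label{lemEnergy}
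Let $y$ solve \eqref{eqSys} with $a_1=0$ and $|a_2|\le\cH$, and put
$K=\|y_0\|^2+\cC(u,v)$. There is $C=C(T,\cH)$ such that, for $0<\tau<T$,
\[
\sup_{t\le T}\E\|y(t)\|^2\le CK,\qquad
\E\int_0^{T-\tau}\|y(t+\tau)-y(t)\|^2dt\le CK\tau .
\]
\end{lemma}

\begin{proof}
It\^o's formula for $\|y\|^2$ and Gronwall's inequality give the first bound,
together with $\E\int_0^T\la\A y,y\ra dt\le CK$. Use the variation of constants
formula on $[t,t+\tau]$ and the inequality $(1-e^{-x})^2\le x$ for $x\ge0$. This
gives
\[
\E\|y(t+\tau)-y(t)\|^2\le3\tau\,\E\la\A y(t),y(t)\ra
+3\,\E\int_t^{t+\tau}\big(T\|u\|_{G_0}^2+\|a_2y+v\|^2\big)dt' .
\]
Now integrate in $t$.
\end{proof}

Let $e_n(x)=\cos(n\pi x)$. For a complex function $f$ on $\M$, define
\[
\|f\|_*^2=\sum_{n\ge0}(1+n)^{-2q}|\la f,e_n\ra|^2 .
\]
Then $|\la f,1\ra|\le\|f\|_*\le C\|f\|$.

\begin{lemma}\label{lemMult}
For $\varphi\in H_0^{q+1}(G;\mathbb C)$ we have
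$\|\varphi f\|_*\le C|\varphi|_{H^{q+1}}\|f\|_*$, with $C=C(q)$.
\end{lemma}

\begin{proof}
Since $2e_je_n=e_{n+j}+e_{|n-j|}$ and $1+|n\pm j|\le(1+j)(1+n)$, we have
$\|e_jf\|_*\le C(1+j)^q\|f\|_*$. Expand $\varphi=\sum_j\varphi_je_j$. By the
Cauchy--Schwarz inequality and Parseval's identity,
$\sum_j(1+j)^q|\varphi_j|\le C|\varphi|_{H^{q+1}}$. In particular the expansion
converges uniformly, and the claim follows.
\end{proof}

Apart from boundedness, we need only one property of $a_*$.

\begin{lemma}\label{lemCoef}
There is $c=c(q,\alpha)>0$ such that, for every integer $p\ge1$, every dyadic
interval $E$ of length $2^{-p}$ and every complex function $f$ on $\M$,
\[
\frac1{|E|}\int_E|\la a_*(t),f\ra|^2dt\ge c\,p^{-2q}\|f\|_*^2 .
\]
\end{lemma}

\begin{proof}
Put $\omega_\nu(t)=\omega(2^\nu t)$. On a dyadic interval of length $2^{-\nu}$,
the function $\omega_\nu$ has mean zero and is symmetric about the midpoint. It is
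thus orthogonal there to affine functions, and hence to all $\omega_{\nu'}$ with
$\nu'<\nu$. So for $\nu\ge p$ it is orthogonal in $L^2(E)$ to every other
$\omega_{\nu'}$. Its mean square is $1/48$. By Bessel's inequality, the left hand
side is at least
\[
\frac{\alpha^2}{48}\sum_{\nu(j,n)\ge p}\nu(j,n)^{-2q}|\la f,e_n\ra|^2 .
\]
Keep the value of $j$ with $p\le2^j<2p$. For this $j$ and all $n$, we have
$p\le\nu(j,n)\le4p(1+n)$.
\end{proof}

The next lemma requires no modulus of continuity for $\gamma$.

\begin{lemma}\label{lemCover}
Let $J$ be a compact interval, $\gamma\in C(J;\R)$, $k,S>0$ and $0<\delta\le1$.
There are finitely many closed intervals $I\subset J$ with disjoint interiors, and
affine functions $l_I$ with slopes $s_I$, such that, with $\kappa_I=k+|s_I|$,
\begin{gather}
|s_I|\le S,\qquad \kappa_I|I|\ge\sqrt k,\label{eqCov1}\\
\min_J\gamma\le l_I\le\gamma\ \text{ on }I,\qquad
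\gamma\le l_I+\delta\kappa_I|I|\ \text{ on }\partial I,\label{eqCov2}\\
\sum_I|I|\ge|J|-\frac{2\osc_J\gamma}S-\frac4{\delta\sqrt k}.\label{eqCov3}
\end{gather}
\end{lemma}

\begin{proof}
For $j\ge0$, let $s_j=k(1+\delta)^j-k$ and let $b_j$ minimize $\gamma(x)-s_jx$ on
$J$. Then $l_j(x):=\gamma(b_j)+s_j(x-b_j)\le\gamma(x)$ on $J$. Using this for $j$
and $j+1$, we find
\[
s_j(b_{j+1}-b_j)\le\gamma(b_{j+1})-\gamma(b_j)\le s_{j+1}(b_{j+1}-b_j).
\]
Hence $b_j\le b_{j+1}$. Since $s_j\ge0$ and $s_{j+1}-s_j=\delta(k+s_j)$, the
interval $[b_j,b_{j+1}]$ and the function $l_j$ satisfy \eqref{eqCov2}.

Let $n$ be the first index with $s_n>S$. As $l_n\le\gamma$, the part of $J$ to the
right of $b_n$ has length at most $\osc_J\gamma/S$. Among the intervals with
$j<n$, discard those for which $(k+s_j)(b_{j+1}-b_j)<\sqrt k$. Their total length
is at most $k^{-1/2}\sum_{j\ge0}(1+\delta)^{-j}\le2/(\delta\sqrt k)$. Finally,
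repeat the construction to the left of $b_0$ with the slopes $-s_j$.
\end{proof}

For $\xi\in\mathbb C$ we have $D_h^4e^{\ii\xi x}=P(\xi)e^{\ii\xi x}$, where
\[
P(\xi)=\Big(\frac2h\sin\frac{h\xi}2\Big)^4=\frac4{h^4}(1-\cos h\xi)^2 .
\]
We now show that conjugation by $e^{sx}$ always leaves a band of frequencies of
length at least $2k$ on which $\re P$ hardly exceeds $k^4$. This is the source of
the sharp constant.

\begin{lemma}\label{lemSymbol}
Let $0<\eta<1/8$ and $M\ge1$. There is $c_1=c_1(\eta,M)\in(0,1)$ with the
following property. If $k\ge1$, $hk\le c_1$, $s\in\R$, $h|s|\le M$ and
$\kappa=k+|s|$, then there is $\xi_s\in[0,2|s|]$ such that
\[
\re P(\xi_s+\ii s+\xi)\le(1+\eta)k^4\qquad\text{whenever}\quad
|\re\xi|\le k+c_1\kappa,\quad|\im\xi|\le c_1\kappa .
\]
\end{lemma}

\begin{proof}
We first treat small $h\kappa$, beginning with real $\xi\in[-k,k]$. If $|s|\le k$,
take $\xi_s=0$. Then
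\[
\re(\xi+\ii s)^4=\xi^4-6\xi^2s^2+s^4\le\max\{\xi^4,s^4\}\le k^4 .
\]
If $|s|>k$, take $\xi_s=\sqrt2|s|$. Then
\[
\re(\xi_s+\ii s+\xi)^4=(\xi^2-s^2)\big((\xi+2\sqrt2|s|)^2-s^2\big)
\le2s^2(k^2-s^2)\le k^4-s^4 .
\]
In both cases the result is at most $(1+\eta)k^4-\eta\kappa^4/16$. Moving $\xi$ by
at most $2c_1\kappa$ changes the fourth power by $O(c_1\kappa^4)$. For
$h\kappa\le1$, replacing the fourth power by $P$ changes it by $O(h^2\kappa^6)$.
So there is $c'=c'(\eta)\in(0,1)$ such that the claim holds when $c_1\le c'$ and
$h\kappa\le c'$.

Now let $h\kappa>c'$ and $c_1\le c'/2$. Then $b:=h|s|\in[c'/2,M]$. Define $\xi_s$
by $h\xi_s=\arccos(1/\cosh b)$. This is at most $b$, since it vanishes at $b=0$ and
has derivative $1/\cosh b$. We get
$1-\cos(h\xi_s\pm\ii b)=\pm\ii\tanh b\sinh b$, and so
\[
h^4P(\xi_s+\ii s)=-4\tanh^2b\,\sinh^2b\le-c(\eta)<0 .
\]
On the rectangle in the statement, $|h\xi|\le c_1(2M+3)$. The function
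$(1-\cos)^2$ is uniformly continuous on compact subsets of $\mathbb C$. Hence
$\re P(\xi_s+\ii s+\xi)\le0$ there if $c_1$ is small enough.
\end{proof}

These are our wave packets. We write $|Q|_\infty=\sup_\R|Q|$.

\begin{lemma}\label{lemPacket}
Under the assumptions of Lemma \ref{lemSymbol}, put $\lambda=(1+\eta)k^4$ and
$c_2=3\eta c_1/16$. Let $I$ be a closed interval of length $\ell\in(0,1]$. There
are a complex vector space $\mathcal T_I$ of bounded smooth functions on $\R$, with
\begin{equation}\label{eqDim}
\dim\mathcal T_I>(1-4\eta)k\ell/\pi,
\end{equation}
and a linear map $Q\mapsto\psi_Q$ from $\mathcal T_I$ to
$C^\infty([0,\infty)\times\R)$, with the following properties.
\begin{enumerate}
\item[\rm(a)] The function $\Psi(\sigma,x)=e^{\ii\xi_sx-sx}\psi_Q(\sigma,x)$
satisfies $\partial_\sigma\Psi=(D_h^4-\lambda)\Psi$.
\item[\rm(b)] $|\partial_x^j\psi_Q|\le C_j\kappa^{j+2}|Q|_\infty$ everywhere, for
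all $j\ge0$.
\item[\rm(c)]
$|\partial_x^j\psi_Q(\sigma,x)|\le C_j\kappa^{j+2}e^{-c_2\kappa\ell}|Q|_\infty$ if
$\dist(x,\partial I)\le\eta\ell/2$.
\item[\rm(d)] $|\psi_Q(0,x)-Q(x)|\le C(\eta)\kappa e^{-c_2\kappa\ell}|Q|_\infty$ if
$x\in I$ and $\dist(x,\partial I)\ge3\eta\ell/2$.
\item[\rm(e)] $|Q'|_\infty\le2k^2|Q|_\infty$, and $|Q(x_*)|=|Q|_\infty$ at some
$x_*\in I$ with $\dist(x_*,\partial I)\ge2\eta\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
By translation, assume $I=[-\ell/2,\ell/2]$. Put $\ell'=(1-4\eta)\ell$, and let
$\mathcal T_I$ consist of the functions
\[
Q(x)=\sum_{0\le n\le k\ell'/\pi}Q_ne^{\ii k_nx},\qquad
k_n=-k+\frac{2\pi n}{\ell'}\in[-k,k].
\]
The number of terms exceeds $k\ell'/\pi$ and is at most $2k$. The function
$e^{\ii kx}Q$ is $\ell'$-periodic, and so $|Q_n|\le|Q|_\infty$. This proves
\eqref{eqDim} and (e).

Put $R=(\frac12-\eta)\ell$, $\rho=c_1\kappa$ and $\beta=\eta\ell/(2\rho)$. Let $w$
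be the convolution of $\chi_{[-R,R]}$ with the centered Gaussian density of
variance $\beta$. Its Fourier transform
$\widehat w(\xi)=2\xi^{-1}\sin(R\xi)e^{-\beta\xi^2/2}$ is entire, and
\begin{equation}\label{eqWhat}
|\widehat w(\xi+\ii\tau)|\le\ell\,e^{R|\tau|}e^{-\beta(\xi^2-\tau^2)/2},
\qquad\xi,\tau\in\R .
\end{equation}
Define
\[
\psi_Q(\sigma,x)=\frac1{2\pi}\int_{-k-\rho}^{k+\rho}
e^{\ii x\xi}\,e^{\sigma(P(\xi_s+\ii s+\xi)-\lambda)}
\sum_nQ_n\widehat w(\xi-k_n)\,d\xi .
\]
Property (a) follows from the definition of $P$. By Lemma \ref{lemSymbol}, the
second exponential has modulus at most $1$ for $|\re\xi|\le k+\rho$ and
$|\im\xi|\le\rho$. This gives (b).

For (c), let $x\ge R+\eta\ell/2$. Replace the segment of integration by the other
three sides of the rectangle of height $\rho/2$ above it, and use \eqref{eqWhat}.
On the top side,
\[
|e^{\ii x\xi}\widehat w(\xi-k_n)|\le e^{-\eta\ell\rho/4+\beta\rho^2/8}
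=e^{-c_2\kappa\ell}.
\]
On the vertical sides $|\re\xi-k_n|\ge\rho$, so the same quantity is at most
$e^{-3\beta\rho^2/8}=e^{-c_2\kappa\ell}$. For $x\le-R-\eta\ell/2$, use the
rectangle below the segment.

Finally, $\psi_Q(0,\cdot)$ is a truncated Fourier integral of $Qw$. Therefore
\[
|\psi_Q(0,\cdot)-Qw|\le\frac{2k\ell}\pi|Q|_\infty
\int_\rho^\infty e^{-\beta\xi^2/2}d\xi
\le\frac{4k}{\pi\eta}e^{-\eta\ell\rho/4}|Q|_\infty .
\]
For $|x|\le R-\eta\ell/2$, the Gaussian tail bound gives
$0\le1-w(x)\le2e^{-\eta\ell\rho/4}$. This proves (d).
\end{proof}

The remaining results of this section are used for the upper bound.

\begin{theorem}[{\cite[Theorem 1.2]{WZ}}]\label{thmWZ}
There are $c,C>0$, depending only on $G_0$, such that the following holds. If
$T>0$, \eqref{eqH} holds and $h\le c(1+T^{-1}+\cH^{2/7})^{-1}$, then every solution
of \eqref{eqAdj} satisfies
\[
\|z(0)\|^2\le e^{C(1+T^{-1}+\cH^{2/7}+T+\cH^2T)}
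\Big(\E\int_0^T\big(\|Z\|^2+\|z\|_{G_0}^2\big)dt+e^{-c/h}\E\|z(T)\|^2\Big).
\]
\end{theorem}

\begin{lemma}\label{lemRes}
There are $k_0,C_1\ge1$, depending only on $G_0$, such that for $k_0\le k\le1/h$
and $w\in L^2_h(\M)$,
\[
\|w\|^2\le C_1\big(k^{-6}\|(\A-k^4)w\|^2+\|w\|_{G_0}^2\big).
\]
\end{lemma}

\begin{proof}
Put $f=(\A-k^4)w$ on $\M$ and $b=(k^2-D_h^2)w$ on $h\mathbb Z$. Define
$\xi\in(0,\frac\pi{3h}]$ by $2\sin(h\xi/2)=hk$. Then $\xi\le2k$ and
$\sin h\xi\ge hk/2$. On $\M$ we have $(D_h^2+k^2)b=-f$, that is,
\[
b(x_{i+1})-2\cos(h\xi)b(x_i)+b(x_{i-1})=-h^2f(x_i).
\]
Hence there are $\varrho\ge0$ and $\beta\in\R$ such that
\[
b(x_i)=\varrho\cos(\xi x_i+\beta)
-h^2\sum_{1\le j<i}\frac{\sin((i-j)h\xi)}{\sin h\xi}f(x_j),\qquad0\le i\le N+1 .
\]
The last term is bounded by $2k^{-1}\|f\|$.

Fix $\theta\in C_0^\infty(G_0;[0,1])$ equal to $1$ on an open interval $G_1$, and
put $\varphi=\theta\cos(\xi x+\beta)$. Summing a geometric series over the nodes in
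$G_1$, we find, for $k_0$ large,
\[
\la\cos(\xi x+\beta),\varphi\ra\ge\frac{|G_1|-h}2-\frac h{2\sin h\xi}
\ge\frac{|G_1|}4 .
\]
Since $h\le1/k_0$, we may also assume that $D_h^2\varphi$ is supported in $G_0$.
Then $|\la b,\varphi\ra|=|\la w,(k^2-D_h^2)\varphi\ra|\le Ck^2\|w\|_{G_0}$. It
follows that $\varrho$, and hence $\|b\|$, is at most
$C(k^2\|w\|_{G_0}+k^{-1}\|f\|)$. To finish, note that $k^2\|w\|^2\le\la b,w\ra$.
\end{proof}

We now define the actuators. Given $\eta\in(0,1)$, put
$n=\lceil(1+\eta)L/(mh)\rceil$. Divide $\M$ into blocks of $n$ consecutive nodes,
the last of which may be shorter. Let $V_{h,m}$ be spanned by the characteristic
functions of the blocks that are not contained in $G_0$, and let $\Pi$ be the
orthogonal projection onto $V_{h,m}$.

\begin{lemma}\label{lemPoincare}
Put $\mu=(1+2\eta)^{-4}\lambda_m$. If $m$ is large and $mh$ is small, in terms of
$\eta$ and $G_0$, then $\dim V_{h,m}\le m$ and
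\[
\|g\|^2\le\mu^{-1}\la\A g,g\ra+2\|\Pi g\|^2+2\|g\|_{G_0}^2,\qquad g\in L^2_h(\M).
\]
\end{lemma}

\begin{proof}
Associate with a full block $B$ the interval $\bigcup_{x\in B}[x,x+h)$ of length
$nh$. These intervals are disjoint. If $B\not\subset G_0$, its interval lies in the
$nh$-neighborhood of the compact set $[0,1]\setminus G_0$. Since $nh$ is small,
that neighborhood has measure at most $(1+\eta/2)L$. Thus
$\dim V_{h,m}\le1+\frac{1+\eta/2}{1+\eta}m\le m$.

On each block, the nonzero eigenvalues of the discrete Neumann Laplacian are at
least $\beta:=4h^{-2}\sin^2\frac\pi{2n}$. Splitting $g$ on each block into its mean
and a remainder, we obtain
\[
\|g\|^2\le\beta^{-1}\la-D_h^2g,g\ra+\|\Pi g\|^2+\|g\|_{G_0}^2 .
\]
The first term on the right is at most
$\frac12\|g\|^2+\frac12\beta^{-2}\la\A g,g\ra$. Moreover,
$\beta^2/\lambda_m\to(1+\eta)^{-4}$ as $mh\to0$. So $\beta^2\ge\mu$ when $mh$ is
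small.
\end{proof}

\section{Proof of the lower bound}\label{sec3}

\begin{proof}[Proof of Theorem \ref{thmLower}]
Constants in this proof may depend on $G_0,T,\Lambda,\varepsilon,r,\alpha$, but not
on $m,h,V,u,v$. Every assertion is made for $m$ large enough in terms of the same
data. For a scalar process $g$ and a process $X$ of functions on $\M$, write
\[
|g|_2^2=\E\int_0^T|g|^2dt,\qquad[X]^2=\E\int_0^T\|X\|_*^2\,dt .
\]

\emph{Step 1.} We measure the local size of the solution.

Choose $\eta\in(0,1/8)$ such that
\begin{equation}\label{eqEta}
2(1+\eta)(1-6\eta)^{-4}<2+\varepsilon .
\end{equation}
Since $|\partial G_0|=0$, we can fix a finite union
$J\subset G\setminus\overline{G_0}$ of disjoint compact intervals with
$|J|\ge(1-\eta)L$. Put
\[
k=\frac{\pi m}{(1-6\eta)L},\qquad\lambda=(1+\eta)k^4,\qquad
d=4\Lambda m^{-4},\qquad Y=e^{\lambda t}y .
\]
Thus $d\ge4h$, and $d$ is a constant multiple of $k^{-4}$. The process $Y$ solves
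\begin{equation}\label{eqY}
dY+(\A-\lambda)Y\,dt=e^{\lambda t}\chi_{G_0}u\,dt+(a_*Y+e^{\lambda t}v)\,dW(t).
\end{equation}
Fix $\theta\in C_0^\infty((-2,2);[0,1])$ with $\theta=1$ on $[-1,1]$. For $x\in J$,
the function $\theta_x=\theta((\cdot-x)/d)$ is supported in
$G\setminus\overline{G_0}$. Define
\[
\gamma(x)=\log[\theta_xY],\qquad x\in J .
\]
We claim that
\begin{equation}\label{eqGamma}
-m^3\le\gamma\le Ck^4\quad\text{on }J .
\end{equation}
Lemma \ref{lemEnergy} gives $\sup_t\E\|y(t)\|^2\le Ce^{m^3}$, which implies the
upper bound. For the lower bound, let $b(t)=\E\la y(t),\theta_x\ra$. Since
$y_0\equiv1$, we have $b(0)\ge d$. Since $\theta_x$ vanishes on $G_0$,
\eqref{eqD4} gives
\[
|b'(t)|=|\E\la y(t),D_h^4\theta_x\ra|\le Cd^{-4}e^{m^3/2}.
\]
So $b(t)\ge d/2$ for $t\le cd^5e^{-m^3/2}$, and
\[
[\theta_xY]^2\ge\int_0^Tb(t)^2dt\ge cd^7e^{-m^3/2}\ge e^{-2m^3}.
\]
This proves \eqref{eqGamma}. In particular, $\gamma$ is finite and continuous.

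\medskip
\emph{Step 2.} We construct a test function that annihilates $V$.

By \eqref{eqGamma}, we can fix a constant $C_0$ such that, with $S=C_0k^4$, the sum
of $2\osc\gamma/S$ over the components of $J$ is at most $\eta L/2$. Since
$hm^4\le\Lambda$, there is a constant $M\ge1$ with $hS\le M$. Let $c_1,c_2$ be given
by Lemmas \ref{lemSymbol} and \ref{lemPacket} for these $\eta$ and $M$. The condition
$hk\le c_1$ holds for large $m$.

Apply Lemma \ref{lemCover} with $\delta=c_2/2$ to each component of $J$. We obtain
intervals $I$ and affine functions $l_I$ that satisfy \eqref{eqCov1},
\eqref{eqCov2} and
\begin{equation}\label{eqLength}
\sum_I|I|\ge(1-2\eta)L .
\end{equation}
By \eqref{eqCov1}, we have $\kappa_I\le Ck^4$ and $|I|\ge ck^{-7/2}$. Hence there
are at most $Ck^4$ intervals, and
\begin{equation}\label{eqScale}
4d\le\eta|I|,\qquad|s_I|d\le C .
\end{equation}

For each $I$, choose a smooth function $\vartheta_I$ with values in $[0,1]$ and
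support in the interior of $I$. We require that $\vartheta_I=1$ at the points of $I$
at distance at least $d/2$ from $\partial I$, and that
$|\vartheta_I^{(j)}|\le C_jd^{-j}$. Apply Lemma \ref{lemPacket} on $I$ with $s=s_I$.
For $Q_I\in\mathcal T_I$, put
\[
\Psi_I(\sigma,x)=e^{\ii\xi_{s_I}x-l_I(x)}\psi_{Q_I}(\sigma,x),\qquad
\zeta=\sum_I\vartheta_I\Psi_I,\qquad\zeta_0=\zeta(0,\cdot).
\]
The function $\zeta$ depends linearly on the family $(Q_I)$. By \eqref{eqDim} and
\eqref{eqLength},
\[
\sum_I\dim\mathcal T_I>(1-4\eta)(1-2\eta)\frac{kL}\pi\ge m\ge\dim V .
\]
We can therefore choose the family so that
\begin{equation}\label{eqOrth}
\la\zeta_0,f\ra=0\quad\text{for all }f\in V,\qquad\max_I|Q_I|_\infty=1 .
\end{equation}
The resulting $\zeta$ is deterministic and vanishes on $G_0$. By \eqref{eqCov2} and
\eqref{eqGamma}, we have $l_I\ge-m^3$ on $I$. So Lemma \ref{lemPacket}(b) gives
\begin{equation}\label{eqZeta}
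|\zeta|\le k^Ce^{m^3}.
\end{equation}

By Lemma \ref{lemPacket}(a),
\[
F:=(D_h^4-\lambda-\partial_\sigma)\zeta
=\sum_I\big(D_h^4(\vartheta_I\Psi_I)-\vartheta_ID_h^4\Psi_I\big).
\]
Since $2h\le d/2$, the term with index $I$ vanishes at distance at least $d$ from
$\partial I$. Write it as $\sum_{e\in\partial I}F_{I,e}$, with
$F_{I,e}(\sigma,\cdot)$ supported in $[e-d,e+d]$. The function $F_{I,e}$ involves
only values of $\Psi_I$ on $[e-2d,e+2d]$. By \eqref{eqScale}, Lemma
\ref{lemPacket}(c) applies there, and $|l_I-l_I(e)|\le C$. Using \eqref{eqD4}, and
then \eqref{eqCov2} and \eqref{eqCov1}, we obtain
\begin{equation}\label{eqF}
\sup_{\sigma\ge0}|F_{I,e}(\sigma)|_{H^{q+1}}
\le k^Ce^{-l_I(e)-c_2\kappa_I|I|}
\le k^Ce^{-\gamma(e)}e^{-c_2\sqrt k/2}.
\end{equation}

\medskip
\emph{Step 3.} We bound from above the adapted process
\[
g(t)=\la a_*(t)Y(t),\zeta_0\ra .
\]
Put
\[
z(t)=\int_0^t\zeta(t-t')\overline{g(t')}\,dW(t'),\qquad
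f_{I,e}(t)=\int_0^tF_{I,e}(t-t')\overline{g(t')}\,dW(t').
\]
The first integral is taken on $\M$, and the second in $H_0^{q+1}(G;\mathbb C)$. By
the stochastic Fubini theorem,
\[
dz=\Big((\A-\lambda)z-\sum_{I,e}f_{I,e}\Big)dt+\zeta_0\bar g\,dW(t),\qquad z(0)=0 .
\]
Apply It\^o's formula to $\la Y,z\ra$, using \eqref{eqY}. The control $u$ disappears
because $z=0$ on $G_0$. The control $v$ disappears by \eqref{eqOrth}. We are left
with
\begin{equation}\label{eqDual}
|g|_2^2=\E\la Y(T),z(T)\ra+\sum_{I,e}\E\int_0^T\la Y,f_{I,e}\ra\,dt .
\end{equation}
It\^o's isometry, \eqref{eqZeta} and \eqref{eqF} give
\[
\big(\E\|z(T)\|^2\big)^{1/2}\le k^Ce^{m^3}|g|_2,\qquad
\big(\E|f_{I,e}(t)|_{H^{q+1}}^2\big)^{1/2}
\le k^Ce^{-\gamma(e)}e^{-c_2\sqrt k/2}|g|_2 .
\]
Since $\theta_e=1$ on the support of $f_{I,e}$, Lemma \ref{lemMult} yields
\[
|\la Y,f_{I,e}\ra|=|\la f_{I,e}\theta_eY,1\ra|
\le C|f_{I,e}|_{H^{q+1}}\|\theta_eY\|_* .
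\]
Recall that $[\theta_eY]=e^{\gamma(e)}$. Thus \eqref{eqDual} and the
Cauchy--Schwarz inequality imply
\begin{equation}\label{eqgUp}
|g|_2\le k^C\Big(e^{m^3}\big(\E\|Y(T)\|^2\big)^{1/2}+e^{-c_2\sqrt k/2}\Big).
\end{equation}

\medskip
\emph{Step 4.} We bound $g$ from below.

Put $X=\zeta_0Y$, so that $g=\la a_*,X\ra$. Take an interval $I$ with
$|Q_I|_\infty=1$, and let $x_*$ be given by Lemma \ref{lemPacket}(e). By
\eqref{eqScale}, \eqref{eqCov1} and Lemma \ref{lemPacket}(d),(e), on
$[x_*-2d,x_*+2d]$ we have $\zeta_0=\Psi_I(0,\cdot)$ and
\[
|\psi_{Q_I}(0,\cdot)|\ge1-4k^2d-Ck^4e^{-c_2\sqrt k}\ge\tfrac12 .
\]
So $\varphi=\theta_{x_*}/\zeta_0$, extended by zero, is smooth. By Lemma
\ref{lemPacket}(b), \eqref{eqScale} and \eqref{eqCov2},
\[
|\varphi|_{H^{q+1}}\le k^Ce^{l_I(x_*)}\le k^Ce^{\gamma(x_*)} .
\]
Lemma \ref{lemMult} now gives
$e^{\gamma(x_*)}=[\varphi X]\le k^Ce^{\gamma(x_*)}[X]$, that is,
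\begin{equation}\label{eqX}
[X]\ge k^{-C}.
\end{equation}

To use Lemma \ref{lemCoef}, we freeze $X$ in time. Let $p=m^5$. On each dyadic
interval $E\subset[0,T]$ of length $2^{-p}$, let $\widetilde X$ be the pathwise time
average of $X$ over $E$. On the rest of $[0,T]$, which has length less than
$2^{-p}$, let $\widetilde X=0$. The process $\widetilde X$ need not be adapted, and
it will not enter any stochastic integral. By Lemma \ref{lemEnergy} and
\eqref{eqZeta},
\[
\sup_t\E\|X(t)\|^2\le e^{Ck^4},\qquad
\E\int_0^{T-\tau}\|X(t+\tau)-X(t)\|^2dt\le e^{Ck^4}\tau .
\]
Also,
$\int_E\|X-\widetilde X\|^2dt\le|E|^{-1}\int_E\int_E\|X(t)-X(t')\|^2dt\,dt'$.
Summing over $E$, we get
\begin{equation}\label{eqFreeze}
\E\int_0^T\|X-\widetilde X\|^2dt\le e^{Ck^4}2^{-m^5}\le e^{-2k}.
\end{equation}
Apply Lemma \ref{lemCoef} to $\widetilde X$ on each $E$ and for each sample point.
Together with \eqref{eqFreeze} and \eqref{eqX}, this gives
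\begin{equation}\label{eqgLow}
|g|_2\ge|\la a_*,\widetilde X\ra|_2-Ce^{-k}
\ge cp^{-q}[\widetilde X]-Ce^{-k}
\ge cp^{-q}[X]-Ce^{-k}\ge k^{-C}.
\end{equation}

Compare \eqref{eqgUp} with \eqref{eqgLow}. The term $e^{-c_2\sqrt k/2}$ decays
faster than any power of $k$, so it can be absorbed. Therefore
\[
\E\|y(T)\|^2=e^{-2\lambda T}\E\|Y(T)\|^2\ge k^{-C}e^{-2m^3-2\lambda T}.
\]
Since $\lambda=(1+\eta)(1-6\eta)^{-4}\lambda_m$, the theorem follows from
\eqref{eqEta}.
\end{proof}

\section{Proof of the observability estimate}\label{sec4}

\begin{proof}[Proof of Theorem \ref{thmObs}]
Choose $\eta\in(0,1/3)$, depending only on $\varepsilon$, such that
\begin{equation}\label{eqEta2}
2(1-3\eta)(1+2\eta)^{-4}>2-\varepsilon .
\end{equation}
Let $V_{h,m}$ and $\mu$ be as in Lemma \ref{lemPoincare}, and put $\tau=\eta T$. We
take $m_0$ large and $c_0\le L/\pi$ small enough for that lemma. Then
$\mu\le h^{-4}$. Since $h\le c_0/m_0$, increasing $m_0$ also makes $h$ as small as we
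wish.

\medskip
\emph{Step 1.} We choose a weight in time.

With $k_0,C_1$ from Lemma \ref{lemRes}, fix $\lambda_*\ge k_0^4$ such that
\begin{equation}\label{eqLstar}
4\lambda_*^{-1/4}\le\tau,\qquad
C_1^{-1}\lambda^{3/2}\ge\lambda^{5/4}+\cH^2+1\quad\text{for }\lambda\ge\lambda_* .
\end{equation}
Let $R\ge\cH^2$ be a constant, to be fixed in Step 3 independently of $m$ and $h$.
For $m_0$ large, $\mu-R\ge\lambda_*$. Define a continuous function $\lambda(t)$ as
follows. It equals $\lambda_*$ on $[0,\tau]$, then solves $\lambda'=\lambda^{5/4}$
until it reaches $\mu-R$, and is constant afterwards. The solution of this
differential equation blows up after a time $4\lambda_*^{-1/4}$. Hence
$\lambda=\mu-R$ on $[2\tau,T]$.

Put $\Theta(t)=\int_0^t\lambda(t')\,dt'$. Since $(\lambda^{3/4})'\le\lambda$, we have
$\lambda^{3/4}\le\lambda_*^{3/4}+\Theta$. Consequently,
\begin{equation}\label{eqWeight}
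(\lambda+R)^2e^{-2\Theta}\le C(\lambda_*,R)\quad\text{on }[0,T].
\end{equation}

\medskip
\emph{Step 2.} We prove a weighted estimate.

Let $w=e^{-\Theta}z$, $g=e^{-\Theta}Z$, and
\[
\cB=\A-\lambda(t),\qquad\cS=\cB+2(\lambda(t)+R)\chi_{G_0}.
\]
Then $dw=(\cB w-a_1w-a_2g)\,dt+g\,dW(t)$. By It\^o's formula, the drift of
$\la\cS w,w\ra$ is
\[
\mathcal D=2\la\cS w,\cB w\ra-2\la\cS w,a_1w+a_2g\ra+\la\cS'w,w\ra+\la\cS g,g\ra .
\]
The four terms satisfy
\begin{align*}
2\la\cS w,\cB w\ra&=\|\cS w\|^2+\|\cB w\|^2-4(\lambda+R)^2\|w\|_{G_0}^2,\\
-2\la\cS w,a_1w+a_2g\ra&\ge-\|\cS w\|^2-\cH^2\big(\|w\|^2+\|g\|^2\big),\\
\la\cS'w,w\ra&\ge-\lambda^{5/4}\|w\|^2,\\
\la\cS g,g\ra&\ge R\|g\|^2-2(\lambda+R)\|\Pi g\|^2 .
\end{align*}
The last line comes from Lemma \ref{lemPoincare}, multiplied by $\lambda+R\le\mu$.
Lemma \ref{lemRes} with $k=\lambda^{1/4}$ gives
$\|\cB w\|^2\ge C_1^{-1}\lambda^{3/2}\|w\|^2-\lambda^{3/2}\|w\|_{G_0}^2$. By
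\eqref{eqLstar} and \eqref{eqWeight}, it follows that
\begin{equation}\label{eqDrift}
\mathcal D\ge\|w\|^2+(R-\cH^2)\|g\|^2-C\big(\|z\|_{G_0}^2+\|\Pi Z\|^2\big).
\end{equation}

At $t=0$ we have $\la\cS w,w\ra\ge-\lambda_*\|z(0)\|^2$. It\^o's formula for
$\|z\|^2$ and Gronwall's inequality show that
\[
\sup_{t\le T}\E\|z(t)\|^2+\E\int_0^T\la\A z,z\ra\,dt\le C\,\E\|z_T\|^2 .
\]
On $[T-\tau,T]$ we have $\Theta\ge(T-3\tau)(\mu-R)$. So there is
$t_1\in[T-\tau,T]$ at which
\[
\E\la\cS w,w\ra\le C\mu e^{-2(T-3\tau)\mu}\,\E\|z_T\|^2 .
\]
Integrating \eqref{eqDrift} over $(0,t_1)$ and taking expectations, we obtain
\begin{equation}\label{eqCar}
\E\int_0^\tau\big(\|w\|^2+(R-\cH^2)\|g\|^2\big)dt
\le\lambda_*\|z(0)\|^2+C\mathcal O,
\end{equation}
where $C$ may depend on $R$, and
\[
\mathcal O=\E\int_0^T\big(\|z\|_{G_0}^2+\|\Pi Z\|^2\big)dt
+\mu e^{-2(T-3\tau)\mu}\,\E\|z_T\|^2 .
\]

\medskip
\emph{Step 3.} We absorb the initial term.

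Apply Theorem \ref{thmWZ} on $(0,t_0)$ and average over $t_0\in[\tau/2,\tau]$. Since
$\Theta\le\lambda_*\tau$ on $[0,\tau]$, for small $h$ this gives
\[
\|z(0)\|^2\le C_2\,\E\int_0^\tau\big(\|g\|^2+e^{-c/h}\|w\|^2+\|z\|_{G_0}^2\big)dt .
\]
Here $C_2$ depends only on $G_0,\tau,\cH$ and $\lambda_*$, and not on $R$. Set
$R=\cH^2+2\lambda_*C_2$, and take $h$ so small that $2\lambda_*C_2e^{-c/h}\le1$.
Then \eqref{eqCar} gives $\|z(0)\|^2\le\frac12\|z(0)\|^2+C\mathcal O$. Finally, by
\eqref{eqEta2},
\[
2C\mu e^{-2(T-3\tau)\mu}\le e^{-(2-\varepsilon)T\lambda_m}
\]
when $m_0$ is large enough.
\end{proof}

\section{Proof of the controllability results}\label{sec5}

\begin{proof}[Proof of Theorem \ref{thmUpper}]
We use the penalized duality argument, as in \cite[Section 5]{WZ}. Let $C$ be the
constant of Theorem \ref{thmObs}, and put $\beta=e^{-(2-\varepsilon)T\lambda_m}$.
The quadratic form
\[
\mathcal N(z_T)=C\,\E\int_0^T\big(\|z\|_{G_0}^2+\|\Pi Z\|^2\big)dt
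+\beta\,\E\|z_T\|^2
\]
is continuous and coercive. So $\frac12\mathcal N(z_T)-\la y_0,z(0)\ra$ has a
minimizer $z_T^*$. Let $(z^*,Z^*)$ be the corresponding solution of \eqref{eqAdj},
and take
\[
u=-C\chi_{G_0}z^*,\qquad v=-C\,\Pi Z^* .
\]
This is a $V_{h,m}$-control. For every $z_T$, It\^o's formula gives
\[
\E\la y(T),z_T\ra-\la y_0,z(0)\ra
=\E\int_0^T\big(\la\chi_{G_0}u,z\ra+\la v,Z\ra\big)dt .
\]
Comparing this with the Euler--Lagrange equation, we find $y(T)=\beta z_T^*$. That
equation and Theorem \ref{thmObs} also give
\[
\mathcal N(z_T^*)=\la y_0,z^*(0)\ra\le\|y_0\|\,\mathcal N(z_T^*)^{1/2}.
\]
Hence
$C^{-1}\cC(u,v)+\beta^{-1}\E\|y(T)\|^2=\mathcal N(z_T^*)\le\|y_0\|^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corWeyl}]
By the assumptions on $\phi$, we have $m_\phi(h)\to\infty$ as $h\to0$, while
$hm_\phi(h)^4$ stays bounded.

(i) Suppose that $\dim V_h\le(1-\varepsilon)m_\phi(h)$ along a sequence $h\to0$, for
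some $\varepsilon\in(0,1)$. Take $a_1=0$, $a_2=a_*$, $y_0\equiv1$ and
$m=\lfloor(1-\varepsilon)m_\phi(h)\rfloor$. A bounded cost is eventually less than
$e^{m^3}$. So Theorem \ref{thmLower} gives
\[
\E\|y(T)\|^2\ge\phi(h)^{(1+\varepsilon/2)(1-\varepsilon)^4}.
\]
The exponent is less than $1$. This contradicts $\E\|y(T)\|^2\le C\phi(h)$.

(ii) For small $h$, take $m=\lfloor(1+\varepsilon)m_\phi(h)\rfloor$ and
$V_h=V_{h,m}$. For the other values of $h$, take $V_h=\{0\}$. For each $\cH$, the
condition $m_0\le m\le c_0/h$ of Theorem \ref{thmUpper} holds when $h$ is small.
Since $(1-\varepsilon/2)(1+\varepsilon)^4>1$, we also have
$e^{-(2-\varepsilon)T\lambda_m}\le\phi(h)$ for small $h$.

(iii) Use Theorem \ref{thmLower} with $\Lambda=\varepsilon=1$. Fix $m\ge m_0$ so large
that $m$ bounds all the dimensions and $e^{m^3}$ bounds all the costs. Then
$\E\|y(T)\|^2\ge e^{-3T\lambda_m}$ for every $h\le m^{-4}$.
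\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} S. Agmon and L. Nirenberg, Lower bounds and uniqueness theorems for
solutions of differential equations in a Hilbert space, \emph{Comm. Pure Appl.
Math.} 20 (1967), 207--229.

\bibitem{AHR} B. Azmi, J. von der Heydt and S. Rodrigues, Finite-dimensional
feedback stabilization of nonautonomous stochastic parabolic equations,
arXiv:2607.14911.

\bibitem{AT} A. Azouani and E. S. Titi, Feedback control of nonlinear dissipative
systems by finite determining parameters -- a reaction-diffusion paradigm,
\emph{Evol. Equ. Control Theory} 3 (2014), 579--594.

\bibitem{BLR} F. Boyer and J. Le Rousseau, Carleman estimates for semi-discrete
parabolic operators and application to the controllability of semi-linear
semi-discrete parabolic equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non
Lin\'eaire} 31 (2014), 1035--1078.

\bibitem{CLNP} E. Cerpa, R. Lecaros, T. N. T. Nguyen and A. P\'erez, Carleman
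estimates and controllability for a semi-discrete fourth-order parabolic equation,
\emph{J. Math. Pures Appl.} 164 (2022), 93--130.

\bibitem{DM} T. Duyckaerts and L. Miller, Resolvent conditions for the control of
parabolic equations, \emph{J. Funct. Anal.} 263 (2012), 3641--3673.

\bibitem{GCL} P. Gao, M. Chen and Y. Li, Observability estimates and null
controllability for forward and backward linear stochastic Kuramoto--Sivashinsky
equations, \emph{SIAM J. Control Optim.} 53 (2015), 475--500.

\bibitem{HLP} V. Hern\'andez-Santamar\'ia, K. Le Balc'h and L. Peralta, Stability
for the stochastic heat equation with multiplicative noise via finite-dimensional
feedback, arXiv:2604.08683.

\bibitem{HP} V. Hern\'andez-Santamar\'ia and L. Peralta, Controllability of the
stochastic heat equation with spatially dependent or nonlinear noise,
arXiv:2612.04791.

\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null
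controllability of stochastic heat equations, arXiv:2611.34337.

\bibitem{Lan} H. J. Landau, Necessary density conditions for sampling and
interpolation of certain entire functions, \emph{Acta Math.} 117 (1967), 37--52.

\bibitem{LP} H. J. Landau and H. O. Pollak, Prolate spheroidal wave functions,
Fourier analysis and uncertainty III, \emph{Bell System Tech. J.} 41 (1962),
1295--1336.

\bibitem{Lu11} Q. L\"u, Some results on the controllability of forward stochastic
heat equations with control on the drift, \emph{J. Funct. Anal.} 260 (2011),
832--851.

\bibitem{LW22} Q. L\"u and Y. Wang, Null controllability for fourth order
stochastic parabolic equations, \emph{SIAM J. Control Optim.} 60 (2022),
1563--1590.

\bibitem{LW26a} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic
equation with a space-dependent analytic noise coefficient, arXiv:2609.28937.

\bibitem{LW26b} Q. L\"u and Y. Wang, Controllability of stochastic evolution
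equations via samplewise deterministic controllability of random-coefficient
evolution equations, arXiv:2611.35354.

\bibitem{LZ} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic
Partial Differential Equations}, Springer, 2021.

\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and backward
stochastic parabolic equations, \emph{SIAM J. Control Optim.} 48 (2009),
2191--2216.

\bibitem{WZ} Y. Wang and Q. Zhao, Null controllability for stochastic fourth order
semi-discrete parabolic equations, arXiv:2405.03257. Revised under the title
\emph{The $\phi$-null controllability for stochastic fourth order semi-discrete
parabolic equations}.

\end{thebibliography}

\end{document}
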